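# The chi-square radius for mean return ambiguity: attainable for i.i.d. returns on many assets, unattainable under serial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust CVaR and VaR portfolio rules place the mean return in an ellipsoid shaped by the covariance matrix. For normal returns the smallest valid squared radius is given by a chi-square quantile. We ask whether that radius suffices when only a bound on the covariance matrix is known. Let the number $n$ of assets grow, with sample size $N\gg n$ and confidence $1-\delta$, where $\log(1/\delta)/n\to\ell>0$. For i.i.d. returns and $\ell\le 1/44$, the chi-square radius is attainable and optimal up to a factor $1+o(1)$. This follows from a finite-sample inequality with the exact Gaussian constant. For returns with martingale difference errors, the chi-square radius is unattainable for every $\ell$, although its volume remains attainable by an ellipsoid of data-dependent shape. The i.i.d. case with large $\ell$ is left open.

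**Keywords** Robust portfolio choice · Ellipsoidal uncertainty · Distributional robustness · Heavy-tailed mean estimation · Minimax confidence sets

**Mathematics Subject Classification** 91G10 · 62G15 · 62C20

## 1 Introduction

An investor who minimizes the Conditional Value-at-Risk (CVaR) or the Value-at-Risk (VaR) knows neither the distribution of returns nor their mean. Chen et al. (2011) and El Ghaoui et al. (2003) deal with the first difficulty by taking the worst case over all distributions with given mean and covariance matrix $\Gamma$. Paç and Pınar (2014) also let the mean range over a $\Gamma$-shaped ellipsoid of radius $\sqrt\epsilon$. They find that the sole effect is to subtract $\sqrt\epsilon$ from the market's Sharpe ratio. In their model $\epsilon$ is an input, and the two kinds of ambiguity do not interact.

The mean, however, is estimated from returns whose distribution is ambiguous. The purpose of this paper is to find out whether that ambiguity forces a larger $\epsilon$. Garlappi et al. (2007) calibrate the ellipsoid by normal theory, and Delage and Ye (2010) assume bounded support. Neither assumption is part of the model.

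With $N$ normal observations of $n$ assets, the smallest $\epsilon$ giving confidence $1-\delta$ is $\epsilon_G=\chi^2_{n,1-\delta}/N$. Write $L=\log(1/\delta)$. When only second moments exist, Lugosi and Mendelson (2019) attain $\epsilon_G$ up to a constant factor. Sharp constants have been obtained when one of $n$ and $L$ is negligible compared with the other. Catoni (2012) and Lee and Valiant (2022a) treat $n=1$; see also van Parys and Zwart (2026). Lee and Valiant (2022b) treat $n\gg L^2$. For $L\gg n$, Gupta et al. (2024) improve the constant that follows from Catoni and Giulini (2018), and the sharp constant has since been reported for fixed $n$ (see the discussion in arXiv:2612.09049). Ramdas and Martinez-Taboada (2026) recover the Gaussian ellipsoid asymptotically for sub-Gaussian vectors of fixed dimension.

We study the intermediate regime

$$n\to\infty,\qquad L/n\to\ell\in(0,\infty),\qquad N/n\to\infty, \tag{1}$$

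which Gupta et al. (2024) explicitly set aside. Let $\rho(\ell)>1$ be the root of

$$J(\rho):=\tfrac12(\rho-1-\log\rho)=\ell .$$

By Cramér's theorem, $N\epsilon_G/n\to\rho(\ell)$. The customary target in the literature, $(\sqrt n+\sqrt{2L})^2/N$, has the strictly larger constant $(1+\sqrt{2\ell})^2$. Attaining it would therefore not answer our question.

The answer turns out to depend on serial independence. In Sect. 2 we introduce a recursive filter for the returns. In Sect. 3 we show that for i.i.d. returns an explicit estimator obeys the chi-square exponential moment bound, with no loss in the constant, for exponents up to $1/4$. This holds for every $n$ and every even $N$, with a known bound on second moments about a known center in place of $\Gamma$. In Sect. 4 we prove that no estimator reaches the chi-square radius in regime (1) if the errors are only martingale differences, and we show what can still be achieved. In Sect. 5 we remove the known center, state the minimax conclusions and return to the portfolio rule. For i.i.d. returns we identify the optimal radius when $\ell\le 1/44$. For large $\ell$ we obtain only bounds.

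Several tools are borrowed. Lemma 1 extends an inequality of Delyon (2009), and we use the method of mixtures (de la Peña et al. 2009). Radial shrinkage appears in Catoni and Giulini (2018). Matrix barriers come from Batson et al. (2012) and Srivastava and Vershynin (2013). Exchanging the roles of two subsamples is known as cross-fitting (Chernozhukov et al. 2018). The lower bound hides a direction in Gaussian noise, as in Diakonikolas et al. (2017), and uses the second moment method, as in Banks et al. (2018).

## 2 Estimating the mean return under distribution ambiguity

We observe return vectors $\xi_1,\dots,\xi_N\in\mathbb R^n$, and $\Gamma\succ0$ is known. Let $\mathbb D_{\rm dep}$ be the set of laws under which, for some $\mu\in\mathbb R^n$ and all $t$,

$$\mathbb E[\xi_t\mid\xi_1,\dots,\xi_{t-1}]=\mu,\qquad \operatorname{Cov}[\xi_t\mid\xi_1,\dots,\xi_{t-1}]\preceq\Gamma .$$

Let $\mathbb D_{\rm iid}$ be the subset of i.i.d. laws. We write $|v|$ for the Euclidean norm and $\|v\|=|\Gamma^{-1/2}v|$. The uncertainty set of Paç and Pınar (2014) is $\{\bar\mu:\|\bar\mu-\hat\mu\|^2\le\epsilon\}$.

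Our finite-sample bounds use a known center $z$ and a known number $\sigma\ge1$ such that

$$\|\mu-z\|^2\le\sigma^2-1. \tag{2}$$

A riskless asset with return $R$ supplies a center. If $e$ is the vector of ones and $\bar H$ bounds the squared one-period Sharpe ratio $\|\mu-Re\|^2$, we may take $z=Re$ and $\sigma^2=1+\bar H$.

Under (2), the vectors $X_t=\Gamma^{-1/2}(\xi_t-z)/\sigma$ satisfy

$$\mathbb E[X_t\mid\text{past}]=\nu,\qquad \mathbb E[X_tX_t^\top\mid\text{past}]\preceq I, \tag{3}$$

where $\nu=\Gamma^{-1/2}(\mu-z)/\sigma$. An estimate $\hat\nu$ is always converted to $\hat\mu=z+\sigma\Gamma^{1/2}\hat\nu$.

We use two standard facts. First, let $k>0$, $\rho=\rho(L/k)$ and $s=1-1/\rho$. By Markov's inequality, for any random variable $Q$,

$$\mathbb E\exp(sQ/2)\le(1-s)^{-k/2}\quad\Longrightarrow\quad\mathbb P(Q>k\rho)\le\delta. \tag{4}$$

Second, if $K\succ0$, $P\succeq0$ and $\lambda\sim\mathcal N(K^{-1}v,K^{-1})$, then

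$$\log\mathbb E_\lambda\exp\big(\lambda^\top S-\tfrac12\lambda^\top P\lambda\big)=\tfrac12(S+v)^\top(K+P)^{-1}(S+v)-\tfrac12v^\top K^{-1}v-\tfrac12\log\frac{\det(K+P)}{\det K}. \tag{5}$$

The case $\zeta=0$ of the next lemma is Delyon's inequality.

**Lemma 1** *For $\zeta\ge0$ and $t\in\mathbb R$,*

$$(1+\zeta)\exp\Big(\frac t{1+\zeta}-\frac{t^2}{6(1+4\zeta)}\Big)\le1+\zeta+t+\frac{t^2}3 .$$

*Proof* Put $a=1+\zeta$, $k=a^2/(1+4\zeta)$ and $t=ay$. The claim is that

$$f(y)=\log(1+y+ay^2/3)-y+ky^2/6\ge0 .$$

The argument of the logarithm is positive, and

$$9(1+y+ay^2/3)f'(y)=y\,\big[kay^2-3(a-k)y+3(2a+k-3)\big].$$

Here $a-k=3a\zeta/(1+4\zeta)$ and $2a+k-3=9\zeta^2/(1+4\zeta)$. The bracket thus has discriminant $27a^2\zeta^2(3-4a)/(1+4\zeta)^2\le0$. Hence $yf'(y)\ge0$ for all $y$. Since $f(0)=0$, the claim follows. □

We now define the filter. It has two parameters. The first is a convex, increasing, differentiable function $\psi$ on $(-\infty,b)$, with $0<b\le\infty$ and $\psi(0)=0$. The second is a weight function $\omega:\mathbb R^n\to(0,1]$. Scalar functions act on symmetric matrices through their eigenvalues.

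Given a block $X_1,\dots,X_m$, set $y_j=X_j/\sqrt m$, $\omega_j=\omega(y_j)$, $U^{(0)}=0$, and

$$V_j=U^{(j-1)}-\frac I{3m},\qquad \zeta_j=\frac13y_j^\top\psi'(V_j)y_j,\qquad U^{(j)}=V_j+\frac{\omega_j^2\,y_jy_j^\top}{3(1+4\zeta_j)}.$$

The output is

$$\hat\nu=\frac1m\sum_{j=1}^m\frac{\omega_jX_j}{1+\zeta_j},\qquad U=U^{(m)}\succeq-\frac I3 .$$

The matrix $3U$ is the excess of a weighted sample second moment over $I$. We call $(\psi,\omega)$ *admissible* if, for every $V_j\prec bI$ and every $y_j$,

$$U^{(j)}\prec bI\quad\text{and}\quad\operatorname{tr}\psi(U^{(j)})-\operatorname{tr}\psi(V_j)\le\log(1+\zeta_j). \tag{6}$$

**Lemma 2** *The following pairs are admissible.*

1. *$\psi(u)=u/(2c)$ and $\omega\equiv1$, where $c>0$ and $b=\infty$.*
2. *$\psi(u)=-\frac14\log(1-u/b)$ and $\omega\equiv1$, where $0<b<\infty$.*
3. *$\psi(u)=\frac A{b-u}-\frac Ab$ and $\omega(y)=\big(1+\frac{|y|^2}{42A}\big)^{-1/2}$, where $A>0$ and $0<b<\infty$.*

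*Proof* We drop the index $j$. In Part 1 the increment in (6) is $\zeta/(1+4\zeta)\le\log(1+\zeta)$.

For the other parts put $B=bI-V\succ0$. In Part 2 we have $y^\top B^{-1}y=12\zeta$. The rank-one update therefore multiplies $\det B$ by $1/(1+4\zeta)$ and preserves positive definiteness. The increment is $\frac14\log(1+4\zeta)\le\log(1+\zeta)$.

In Part 3 we have $\zeta=A|B^{-1}y|^2/3$ and $\omega^2|y|^2=42A(1-\omega^2)$. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities,

$$\alpha:=\tfrac13\omega^2y^\top B^{-1}y\le\sqrt{14(1-\omega^2)\zeta}\le1-\omega^2+\tfrac72\zeta .$$

Thus $1+4\zeta-\alpha\ge\omega^2+\zeta/2>0$, so positive definiteness is preserved. By the Sherman–Morrison formula the increment is

$$\frac{\omega^2\zeta}{1+4\zeta-\alpha}\le\frac\zeta{1+\zeta/2}\le\log(1+\zeta).\qquad\square$$

**Lemma 3** *Let (3) hold and let $(\psi,\omega)$ be admissible. Suppose that $\omega\equiv1$ or that the $X_j$ are i.i.d. Define*

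$$Z=\sqrt m(\hat\nu-\nu),\qquad\beta=m\,\mathbb E[(1-\omega_1)y_1],\qquad\Delta=m\,\mathbb E[(1-\omega_1^2)y_1y_1^\top].$$

*Then $0\preceq\Delta\preceq I$, and for every $\lambda\in\mathbb R^n$,*

$$\mathbb E\exp\Big(\lambda^\top(Z+\beta)-\tfrac12\lambda^\top\big(I+U-\tfrac23\Delta\big)\lambda+\operatorname{tr}\psi(U)\Big)\le1. \tag{7}$$

*Proof* The bounds on $\Delta$ follow from (3). Put $t_j=\omega_j\lambda^\top y_j$. The matrix $\psi'(V_j)$ is positive semidefinite and is determined by the past. By (3) and $1+x\le\exp x$,

$$\mathbb E\big[1+\zeta_j+t_j+t_j^2/3\mid\text{past}\big]\le\exp\Big(\frac{\operatorname{tr}\psi'(V_j)}{3m}+\frac Cm\Big),$$

where $C=\lambda^\top(\sqrt m\,\nu-\beta)+\frac13\lambda^\top(I-\Delta)\lambda$. Convexity of $\psi$ and (6) give

$$\operatorname{tr}\psi(U^{(j)})-\operatorname{tr}\psi(U^{(j-1)})\le\log(1+\zeta_j)-\frac{\operatorname{tr}\psi'(V_j)}{3m}.$$

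By Lemma 1, each factor

$$\exp\Big(\frac{t_j}{1+\zeta_j}-\frac{t_j^2}{6(1+4\zeta_j)}+\operatorname{tr}\psi(U^{(j)})-\operatorname{tr}\psi(U^{(j-1)})-\frac Cm\Big)$$

therefore has conditional mean at most one. The product of these factors is the random variable in (7), because

$$\sum_j\frac{t_j}{1+\zeta_j}=\sqrt m\,\lambda^\top\hat\nu,\qquad\sum_j\frac{t_j^2}{6(1+4\zeta_j)}=\tfrac12\lambda^\top\big(U+\tfrac13I\big)\lambda.\qquad\square$$

## 3 The chi-square ellipsoid in the presence of independent returns

Inequality (7) treats $Z$ roughly as a normal vector with the observed covariance $I+U$. To obtain a $\Gamma$-shaped ellipsoid we must remove $U$, and bounding it by its largest eigenvalue loses a constant factor. Instead we let each half of the sample compensate for the other.

Let $N=2m$, $0<s\le1/4$ and $c=(1-s)/s\ge3$. Take Part 3 of Lemma 2 with $b=c/3$ and $A=c/36$, that is,

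$$\psi(u)=\frac u{4(c-3u)},\qquad\omega(y)=\Big(1+\frac{6|y|^2}{7c}\Big)^{-1/2}.$$

Run the filter separately on the two halves of the sample, obtaining $(\hat\nu_1,U_1)$ and $(\hat\nu_2,U_2)$. The estimator is

$$\hat\nu=\frac{\hat\nu_1+\hat\nu_2}2+\frac14(h_1-h_2)(\hat\nu_2-\hat\nu_1),\qquad h_i=U_i(2cI-3U_i)^{-1}. \tag{8}$$

It requires one pass over the data and $O(Nn^3)$ arithmetic operations.

**Theorem 1** *Let $N$ be even, let the law of the returns belong to $\mathbb D_{\rm iid}$, and let (2) hold.*

1. *For $0<s\le1/4$, the estimator (8) satisfies*
$$\mathbb E\exp\Big(\frac{sN\|\hat\mu-\mu\|^2}{2\sigma^2}\Big)\le(1-s)^{-n/2}. \tag{9}$$
2. *Suppose $\rho=\rho(L/n)\le4/3$, which holds whenever $n\ge44L$. With $s=1-1/\rho$, we have $\|\hat\mu-\mu\|^2\le\sigma^2\rho\,n/N$ with probability at least $1-\delta$.*

*Proof* Let $Z_i=\sqrt m(\hat\nu_i-\nu)$ and $\Psi=\operatorname{tr}\psi(U_1)+\operatorname{tr}\psi(U_2)$. The two halves have the same $\beta$ and $\Delta$. Each eigenvalue $u\in[-1/3,c/3)$ of $U_i$ corresponds to an eigenvalue $h$ of $h_i$, with

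$$u=\frac{2ch}{1+3h},\qquad-\tfrac13<h<\tfrac13. \tag{10}$$

Define

$$Y_1=(I-h_1)Z_1+(I+h_1)Z_2,\qquad Y_2=(I-h_2)Z_2+(I+h_2)Z_1 .$$

By (8), $Y:=(Y_1+Y_2)/2=\sqrt{2N}\,(\hat\nu-\nu)$.

*Step 1: one ordering of the halves.* Put $G=(I+h_1)(I-h_1)^{-1}$, a symmetric matrix determined by the first half. Conditionally on the first half, apply (7) to the second half with $G\lambda$ in place of $\lambda$, and discard its nonnegative term in $\Delta$. Then apply (7) to the first half. This gives

$$\mathbb E\exp\big(\lambda^\top S-\tfrac12\lambda^\top P\lambda+\Psi\big)\le1,$$

where

$$S=Z_1+\beta+G(Z_2+\beta),\qquad P=I+U_1-\tfrac23\Delta+G(I+U_2)G\succeq0 .$$

Integrate over $\lambda$ using (5), with the deterministic choices $K=2cI+\frac23\Delta$ and $v=-2\beta$. We have $(I-h_1)(S+v)=Y_1+2h_1\beta$, and

$$M_1:=(I-h_1)(K+P)(I-h_1)=(I-h_1)^2\big((2c+1)I+U_1\big)+(I+h_1)(I+U_2)(I+h_1).$$

Hence $\mathbb E\exp T_1\le1$, where

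$$\begin{aligned}T_1={}&\tfrac12(Y_1+2h_1\beta)^\top M_1^{-1}(Y_1+2h_1\beta)-2\beta^\top K^{-1}\beta\\&-\tfrac12\log\det M_1+\log\det(I-h_1)+\tfrac12\log\det K+\Psi .\end{aligned}$$

*Step 2: the bias.* Put $W_1=M_1+2ch_1^2$. The formula $y^\top W^{-1}y=\max_\lambda(2\lambda^\top y-\lambda^\top W\lambda)$ gives

$$Y_1^\top W_1^{-1}Y_1\le(Y_1+2h_1\beta)^\top M_1^{-1}(Y_1+2h_1\beta)+2|\beta|^2/c .$$

Also $2\beta^\top K^{-1}\beta\le|\beta|^2/c$. Removing $\beta$ from $T_1$ thus costs at most $2|\beta|^2/c$. We show that $\log\det K$ covers this cost.

By the Cauchy–Schwarz inequality and (3), $|\beta|^2\le m\,\mathbb E(1-\omega)^2$. Moreover,

$$(1-\omega)^2\le\frac{(1-\omega^2)^2}{4\omega^2}=\frac3{14c}(1-\omega^2)|y|^2 .$$

Therefore $|\beta|^2\le\frac3{14c}\operatorname{tr}\Delta$. Since $c\ge3$ and $0\preceq\Delta\preceq I$,

$$\frac{2|\beta|^2}c\le\frac{3\operatorname{tr}\Delta}{7c^2}\le\frac{\operatorname{tr}\Delta}{6c+2}\le\frac12\log\det\Big(I+\frac\Delta{3c}\Big)=\frac12\log\det\frac K{2c}.$$

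Together with $M_1\preceq W_1$, this yields

$$T_1\ge\tfrac12Y_1^\top W_1^{-1}Y_1-\tfrac12\log\det\frac{W_1}{2c}+\log\det(I-h_1)+\Psi. \tag{11}$$

*Step 3: the other ordering.* The halves are independent, so Steps 1 and 2 remain valid with the indices exchanged. This defines $T_2$ and $W_2$. We claim that

$$W:=(W_1+W_2)/2\preceq(2c+2)I. \tag{12}$$

Let $B=2cI-U_2\succ0$. Expanding $(I+h_1-2cB^{-1})B(I+h_1-2cB^{-1})\succeq0$ gives

$$(I+h_1)U_2(I+h_1)\preceq2ch_1^2+2cU_2(2cI-U_2)^{-1}.$$

The same holds with the indices exchanged. Hence $W_1+W_2\preceq\varphi(U_1)+\varphi(U_2)$, where

$$\varphi(u)=(1-h)^2(2c+1+u)+(1+h)^2+4ch^2+\frac{2cu}{2c-u}.$$

Substituting (10), we find

$$\varphi(u)=2c+2+2ch^2\Big[3+\frac1c-\frac{5-h}{1+3h}-\frac2{1+2h}\Big].$$

The bracket increases with $h$ on $(-1/3,1/3]$. At $h=1/3$ it is at most $\frac{10}3-\frac73-\frac65<0$. This proves (12).

*Step 4: averaging.* By (10),

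$$2\psi(u)=\frac h{1-3h}\ge\frac h{1-h}\ge-\log(1-h).$$

Consequently $\Psi+\frac12\log\det(I-h_1)+\frac12\log\det(I-h_2)\ge0$.

Average (11) with its counterpart for $T_2$. The function $(y,W)\mapsto y^\top W^{-1}y-\log\det W$ is jointly convex and is decreasing in $W$. By (12),

$$\frac{T_1+T_2}2\ge\frac{|Y|^2}{4(c+1)}-\frac n2\log\frac{c+1}c=\frac{sN}2|\hat\nu-\nu|^2+\frac n2\log(1-s).$$

Since $\mathbb E\exp((T_1+T_2)/2)\le\frac12\mathbb E(\exp T_1+\exp T_2)\le1$, Part 1 follows.

Part 2 follows from (4) and $J(4/3)=0.02282\ldots>1/44$. □

The right side of (9) is exactly $\mathbb E\exp(s\chi_n^2/2)$, although the returns need have no moment beyond the second. As an illustration take $n=500$ and $\delta=10^{-4}$, and measure $\epsilon$ in units of $n/N$. The normal quantile is $1.25$, Theorem 1 gives $1.30\,\sigma^2$, and the customary bound for *normal* data is $1.42$.

## 4 Without independence

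Step 3 above processed the sample in reverse order, which is not allowed in $\mathbb D_{\rm dep}$. We first record what a single ordering gives.

**Theorem 2** *Let the law of the returns belong to $\mathbb D_{\rm dep}$, let (2) hold, and let $0<\delta<1$.*

1. *Put $\epsilon=\sigma^2\rho(L/n)\,n/N$. There are an estimator $\hat\mu$ and a data-dependent matrix $\Theta\succeq0$, with $\operatorname{tr}\Theta\le n$ for every sample, such that*
$$\mu\in\{\hat\mu+\sqrt\epsilon\,\Gamma^{1/2}\Theta^{1/2}w:|w|\le1\}$$
*with probability at least $1-\delta$. The volume of this set never exceeds that of $\{v:\|v\|^2\le\epsilon\}$.*
2. *There is an estimator such that, with probability at least $1-\delta$,*
$$\|\hat\mu-\mu\|^2\le\sigma^2\rho\Big(\frac{2L}{3n}\Big)\frac{3n}{2N}.$$

*Proof* Run the filter with $m=N$ and $\omega\equiv1$, so that $\beta=0$ and $\Delta=0$. Integrating (7) by (5), with $K=cI$ and $v=0$, gives

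$$\mathbb E\exp\Big(\tfrac12Z^\top\big((1+c)I+U\big)^{-1}Z-\tfrac12\log\det\frac{(1+c)I+U}c+\operatorname{tr}\psi(U)\Big)\le1. \tag{13}$$

For Part 1 take $\rho=\rho(L/n)$, $c=1/(\rho-1)$, $s=1/(1+c)$ and $\psi(u)=u/(2c)$. Apply Markov's inequality to (13) and use $\log\det(I+sU)\le s\operatorname{tr}U$. With probability at least $1-\delta$,

$$sZ^\top(I+sU)^{-1}Z\le2L+n\log\rho+\Big(s-\frac1c\Big)\operatorname{tr}U=s\rho n\Big(1-\frac{s\operatorname{tr}U}n\Big).$$

This proves coverage with $\Theta=(1-s\operatorname{tr}U/n)_+(I+sU)$. We have $\operatorname{tr}\Theta\le n$ because $(1-x)_+(1+x)\le1$. Then $\det\Theta\le1$ by the arithmetic–geometric mean inequality.

For Part 2 let $0<s<1$, $D=1/s$, $b=(D-1)/3$ and $c=2b$, and take Part 2 of Lemma 2. With $B=bI-U\succ0$ we have $0\prec(1+c)I+U=DI-B\preceq DI$. Each eigenvalue $x\in(0,D)$ of $B$ satisfies

$$\Big(\frac{D-x}c\Big)^2\frac xb\le\Big(\frac D{D-1}\Big)^3=(1-s)^{-3}.$$

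So (13) implies $\mathbb E\exp(s|Z|^2/2)\le(1-s)^{-3n/4}$. Now apply (4) with $k=3n/2$. □

Part 1 keeps the chi-square volume but changes the shape. Part 2 keeps the shape but enlarges the radius. The next result shows that no procedure can keep both.

**Theorem 3** *For every $\ell>0$ there is $\rho_+>\rho(\ell)$ with the following property. In regime (1), for all large $n$ and every estimator $\hat\mu$, some law in $\mathbb D_{\rm dep}$ satisfies*

$$\mathbb P\big(\|\hat\mu-\mu\|^2>\rho_+n/N\big)>\delta .$$

*Proof* We may assume $\Gamma=I$. Write $\rho=\rho(\ell)$. We construct laws under which a final fraction $\tau$ of the sample is useless with relatively high probability.

*Step 1: constants.* Choose an integer $k\ge1$ such that $\pi=1/(2k)$ satisfies

$$64\rho\sqrt\pi\le(\rho-1)/8. \tag{14}$$

Mix the uniform densities on $[0,1]$ and $[-k,1-k]$. Let $f$ be the mixture with weights $(1-\pi^2,\pi^2)$, and $g$ the mixture with weights $(1-\pi,\pi)$. Then $g$ has mean zero. The density $f$ has mean $\bar f=(1-\pi)/2\ge1/4$ and second moment at most $7/12$. Also

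$$\int g^{3/2}f^{-1/2}\le1+\sqrt\pi. \tag{15}$$

Let $\phi$ be the standard normal density and $C_g=\int g^2/\phi-1<\infty$. For small $\tau>0$ put $\rho_1=\rho(1+\tau/2)$. Then

$$J(\rho_1(1-\tau))=\ell-\tau(\rho-1)/4+O(\tau^2).$$

Fix $\tau$ so small that $\rho_1(1-\tau)>1$ and

$$32\rho\tau C_g\le\tfrac18,\qquad J(\rho_1(1-\tau))+\tau(\rho-1)/8<\ell. \tag{16}$$

Finally fix $\eta\in(0,1)$ and $\rho_+$ with $\rho<\rho_+<(1-\eta^2)\rho_1$.

*Step 2: the laws.* Let $N_2=\lfloor\tau N\rfloor$, $N_1=N-N_2$ and $p=32\rho n/N$, so that $p<1$ for large $n$. For a unit vector $u$, let $F_u$ be the law on $\mathbb R^n$ whose component along $u$ has density $f$ and whose orthogonal component is independent and standard normal. Define $G_u$ in the same way from $g$.

Given $\mu$, let the first $N_1$ returns be i.i.d. $\mathcal N(\mu,I)$. Put

$$a=\frac1{N_1+1}\sum_{t\le N_1}\xi_t,\qquad r=|\mu-a|,\qquad u=\frac{\mu-a}r,$$

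and let $\mathcal A=\{\rho_1n/N\le r^2\le2\rho n/N\}$.

Outside $\mathcal A$, the remaining returns are again i.i.d. $\mathcal N(\mu,I)$. On $\mathcal A$ they are conditionally i.i.d., equal to $a$ with probability $1-p$ and to $a+rw/(p\bar f)$ with probability $p$, where $w\sim F_u$. Their conditional mean is $a+ru=\mu$, and their conditional covariance is at most $(16r^2/p)I\preceq I$. The law thus belongs to $\mathbb D_{\rm dep}$.

Now draw $\mu\sim\mathcal N(0,I)$. Then $\mu-a\sim\mathcal N(0,I/(N_1+1))$ is independent of the first $N_1$ returns. By Cramér's theorem,

$$\mathbb P(\mathcal A)=\exp\big(-nJ(\rho_1(1-\tau))+o(n)\big). \tag{17}$$

Condition on the first $N_1$ returns and on a value of $r$ for which $\mathcal A$ occurs. The direction $u$ is uniform. The remaining data amount to $N_2$ independent draws from $(1-p)\delta_*+pF_u$, where $\delta_*$ is a point mass at a symbol meaning "no jump". Call this joint law of direction and data $\mathbb Q_f$. Define $\mathbb Q_g$ with $G_u$ in place of $F_u$.

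Let $\hat u$ be the direction of $\hat\mu-a$, chosen arbitrarily if $\hat\mu=a$. On the event $\mathcal E=\{\hat u^\top u\le\eta\}$ we have

$$|\hat\mu-\mu|^2\ge(1-\eta^2)r^2>\rho_+n/N. \tag{18}$$

*Step 3: the direction cannot be found under $\mathbb Q_g$.* Let $\mathbb E_0$ refer to data drawn from $(1-p)\delta_*+p\,\mathcal N(0,I)$. Let $\Lambda_u$ be the likelihood ratio of the data under $\mathbb Q_g$, given $u$, with respect to that law.

Expand $g/\phi$ in orthonormal Hermite polynomials, with coefficients $g_j$. Then $g_0=1$, $g_1=0$ and $\sum_{j\ge2}g_j^2=C_g$. For $q=u^\top u'$, Mehler's formula and (16) give

$$\mathbb E_0[\Lambda_u\Lambda_{u'}]=\Big(1+p\sum_{j\ge2}g_j^2q^j\Big)^{N_2}\le\exp(nq^2/8).$$

For independent uniform $u$ and $u'$, the even moments of $q$ are at most those of $\mathcal N(0,1/n)$. Hence $\mathbb Eq^2\le1/n$ and $\mathbb E\exp(nq^2/4)\le\sqrt2$. Two uses of the Cauchy–Schwarz inequality give

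$$\big(\mathbb E_{\mathbb Q_g}[\hat u^\top u]\big)^2\le\mathbb E_0\big|\mathbb E_u[u\Lambda_u]\big|^2\le\mathbb E\big[|q|\exp(nq^2/8)\big]\le2^{1/4}n^{-1/2}.$$

Markov's inequality for $1+\hat u^\top u\ge0$ now shows that $\mathbb Q_g(\mathcal E)\ge\eta/3$ for large $n$, uniformly over estimators and conditioning values.

*Step 4: change of measure.* By Hölder's inequality and (15),

$$\mathbb Q_g(\mathcal E)^3\le\mathbb Q_f(\mathcal E)\Big(\mathbb E_{\mathbb Q_f}\big[(d\mathbb Q_g/d\mathbb Q_f)^{3/2}\big]\Big)^2\le\mathbb Q_f(\mathcal E)\exp(2pN_2\sqrt\pi).$$

By (14), $\mathbb Q_f(\mathcal E)\ge(\eta/3)^3\exp(-n\tau(\rho-1)/8)$.

Multiply this bound by (17) and use (16). The probability of (18), averaged over $\mu$, exceeds $\delta=\exp(-n\ell+o(n))$ for large $n$. It therefore exceeds $\delta$ for some $\mu$. □

The gap $\rho_+-\rho(\ell)$ produced by this proof is very small. The theorem also holds if the conditional covariance must equal $\Gamma$. The missing covariance can be supplied by centered jumps of arbitrarily small probability, which changes the law arbitrarily little in total variation.

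## 5 The smallest radius and the robust portfolio rule

We now drop (2) and allow any $\mu\in\mathbb R^n$. Let $\epsilon_{\rm iid}$ be the infimum of those $\epsilon$ for which some estimator satisfies $\mathbb P(\|\hat\mu-\mu\|^2\le\epsilon)\ge1-\delta$ throughout $\mathbb D_{\rm iid}$. Define $\epsilon_{\rm dep}$ likewise for $\mathbb D_{\rm dep}$. Let $\epsilon_{\rm vol}$ be the infimum of those $\epsilon$ for which some confidence set, of any shape, has coverage $1-\delta$ throughout $\mathbb D_{\rm dep}$ and never has greater volume than $\{v:\|v\|^2\le\epsilon\}$.

All three numbers are at least $\epsilon_G$. To see this, take normal returns and the prior $\mathcal N(0,t\Gamma)$. The posterior is normal with covariance $\Gamma/(N+1/t)$. Among sets of a given volume, the $\Gamma$-shaped ellipsoid around its mean has the greatest posterior mass. Hence coverage $1-\delta$ requires $\epsilon\ge\chi^2_{n,1-\delta}/(N+1/t)$, and we let $t\to\infty$.

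For the upper bounds we obtain a center from $o(N)$ observations by the standard median-of-means construction. Put

$$k=\lceil8(n\log5+L+\log2)\rceil,\qquad m_0=\lceil\sqrt{N/k}\,\rceil,$$

and divide the first $km_0$ returns into $k$ consecutive groups. In regime (1), $m_0\to\infty$ and $km_0=o(N)$.

Take a $1/2$-net of the unit sphere with at most $5^n$ points $w$. By Chebyshev's inequality, a group average of $w^\top\Gamma^{-1/2}\xi_t$ misses its mean by more than $2/\sqrt{m_0}$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, the median of the $k$ averages does so with probability at most $\exp(-k/8)$. So all the medians are accurate with probability at least $1-\delta/2$.

Choose $z$ to minimize the largest discrepancy between $w^\top\Gamma^{-1/2}z$ and the corresponding median. On the event just described, $\|z-\mu\|\le8/\sqrt{m_0}$. Thus (2) holds with $\sigma^2=1+64/m_0\to1$.

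Conditionally on these observations, apply Theorems 1 and 2 to the remaining $(1-o(1))N$ returns, with $\delta/2$ in place of $\delta$. Together with Theorem 3 and the continuity of $\rho(\cdot)$, this establishes the following.

**Theorem 4** *In regime (1), with $\Gamma$ known and $\mu$ unrestricted:*

1. *If $\ell\le1/44$, then $\epsilon_{\rm iid}/\epsilon_G\to1$.*
2. *For every $\ell>0$,*
$$1<\liminf\frac{\epsilon_{\rm dep}}{\epsilon_G}\le\limsup\frac{\epsilon_{\rm dep}}{\epsilon_G}\le\frac{3\rho(2\ell/3)}{2\rho(\ell)}.$$
3. *For every $\ell>0$, $\epsilon_{\rm vol}/\epsilon_G\to1$.*

The upper bound in Part 2 is less than $3/2$ and tends to one as $\ell\to\infty$. It also bounds $\epsilon_{\rm iid}/\epsilon_G$. We expect Part 1 to hold for all $\ell$, but have not proved this.

These radii have a direct meaning for portfolios $x$, since

$$\|\hat\mu-\mu\|=\max_{x\ne0}\frac{x^\top(\hat\mu-\mu)}{\sqrt{x^\top\Gamma x}}. \tag{19}$$

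Thus $\sqrt{\epsilon_{\rm iid}}$ and $\sqrt{\epsilon_{\rm dep}}$ are the smallest deductions from estimated Sharpe ratios that are valid for all portfolios at once. In the range of Part 1, ignorance of the distribution of i.i.d. returns asymptotically adds nothing to this deduction. Allowing serial dependence strictly increases it.

Finally, Theorem 1 gives the rule of Paç and Pınar (2014, Theorem 3) a finite-sample guarantee. Let $d>R$ be the target return, $\theta\in(0,1)$ the quantile level and $\kappa=\sqrt{\theta/(1-\theta)}$. The next-period loss of a portfolio is $-R-x^\top(\xi-Re)$.

**Corollary 1** *Let the law of the returns belong to $\mathbb D_{\rm iid}$, with $\|\mu-Re\|^2\le\bar H$, $N$ even and $n\ge44L$. Let $\hat\mu$ be the estimator in Part 2 of Theorem 1, with $z=Re$ and $\sigma^2=1+\bar H$. Put*

$$\epsilon=(1+\bar H)\rho(L/n)\,n/N,\qquad\hat H=\|\hat\mu-Re\|^2 .$$

*With probability at least $1-\delta$ the following holds. If $\hat H>\epsilon$, the portfolio*

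$$x^*=\frac{d-R}{(\sqrt{\hat H}-\sqrt\epsilon)\sqrt{\hat H}}\,\Gamma^{-1}(\hat\mu-Re)$$

*has true expected return at least $d$, and its true risk satisfies*

$$\mathrm{VaR}_\theta(x^*)\le\mathrm{CVaR}_\theta(x^*)\le\frac{\kappa(d-R)}{\sqrt{\hat H}-\sqrt\epsilon}-d .$$

*Proof* Put $v=\sqrt{x^{*\top}\Gamma x^*}=(d-R)/(\sqrt{\hat H}-\sqrt\epsilon)$. On the event $\|\hat\mu-\mu\|^2\le\epsilon$, Eq. (19) gives

$$x^{*\top}(\mu-Re)\ge(\sqrt{\hat H}-\sqrt\epsilon)v=d-R .$$

The CVaR of any loss is at most its mean plus $\kappa$ standard deviations (Chen et al. 2011), and VaR never exceeds CVaR.¹ □

¹ For VaR, Paç and Pınar (2014) use the smaller coefficient $(2\theta-1)/(2\sqrt{\theta(1-\theta)})$, obtained by exchanging a maximum with an arg min. The worst-case VaR in fact has coefficient $\kappa$ (El Ghaoui et al. 2003), so we use $\kappa$ for both measures.
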